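\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{prot}{Protocol}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\be}{\mathbf{e}}

\begin{document}

\title{Asymptotic Capacity of One-Round Private Retrieval of Quantum Files from Colluding Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private information retrieval in which the files are unknown quantum states. A single copy of each of $f$ files is stored on $n$ non-communicating servers by an arbitrary quantum code. In one round of classical queries and quantum answers, a user has to obtain one file, and any $t$ servers must learn nothing about which one ($1\le t<n$). We determine the capacity of this task up to an additive $1/f$, and hence exactly in the limit of many files. For $t<n/2$, the limit is $(n-2t+1)/(2n)$ if $n$ is odd and $(n-2t)(n-2t+2)/(2n(n-2t+1))$ if $n$ is even. It is attained by a zero-error stabilizer protocol that reveals nothing about the other files to an honest user. For $t\ge n/2$, the capacity is exactly $1/f$, the rate of downloading everything. The converse covers all storage codes and all server operations. We also show that, with zero error and perfect user secrecy, three non-colluding servers can deliver one of $f$ stored qubits with total communication $2^{O((\log\log f)^2)}$, whereas two servers must send $f$ qubits.
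\end{abstract}

\section{Introduction}

\subsection{Private retrieval of classical and quantum files}

In private information retrieval (PIR) \cite{CGKS}, a user obtains one of $f$ files from $n$ servers while hiding its index. A protocol is $t$-private if the index stays hidden when any $t$ servers pool their queries. For long files, efficiency is measured by the capacity, the best ratio of the file size to the download size. Sun and Jafar determined the capacity for replicated classical files \cite{SJ17,SJ18}; it tends to $(n-t)/n$ as $f\to\infty$. Coded storage with colluding servers was treated in \cite{FGHK}. If the storage must also hide the files from any $x$ servers, the limit is $(n-x-t)/n$ for $x+t<n$ \cite{JSJ}.

Song and Hayashi \cite{SH19,SH20} let the servers share entanglement and answer with quantum systems. They proved that the $t$-private capacity is then $\min\{1,2(n-t)/n\}$ in the symmetric case, where the user may learn nothing about the other files \cite{SH20}. Their stabilizer construction was later extended to coded storage \cite{ASH}. In these works on quantum PIR (QPIR) the channel is quantum but the files are classical. Each server reads its data, computes a linear function of it, and applies the corresponding Weyl operator.

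If the files are quantum states, they can be neither replicated nor read. This version of the problem was introduced in \cite{SHq}, which distinguishes the \emph{blind} setting, where the servers hold one copy of each unknown state, from the \emph{visible} setting, where they hold classical descriptions. For one server in the blind setting, downloading everything is optimal unless the user is entangled with the server in advance. With enough such entanglement, an honest server can teleport all files to the user, and only a classical correction remains to be retrieved \cite{SHq}. The two-server protocols of \cite{SHq,HS22} are for the visible setting, and for general states their download is at least exponential in the number of qubits of a file.

Two other lines of work are related. Secure multiparty quantum computation \cite{BCGHS} requires the servers to communicate, and its generic application processes every file. Oblivious quantum random access memory \cite{OQRAM} protects coherent address queries by encryption and shuffling. To our knowledge, no multi-server PIR protocol for the blind setting was known to beat the download of all files.

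\subsection{Contribution}

We solve the one-round blind problem in the limit of many files, for all $n$ and $t$. The communication model is that of \cite{SH20}: the queries are classical, the answers are quantum, and the user shares no entanglement with the servers. The files may be spread over the servers by any quantum code, of any size and with any additional entanglement. Define
\begin{align}
C^*(n,t):=
\begin{cases}
\dfrac{n-2t+1}{2n} & \text{if $t<n/2$ and $n$ is odd},\\[0.9em]
\dfrac{(n-2t)(n-2t+2)}{2n(n-2t+1)} & \text{if $t<n/2$ and $n$ is even},\\[0.9em]
0 & \text{if $t\ge n/2$}.
\end{cases}
\label{eq:Cstar}
\end{align}
We prove that the capacity with $f$ files lies between $\max\{C^*,1/f\}$ and $C^*+1/f$. Table~\ref{tab:1} compares this with the results for classical files.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\caption{One-round $t$-private capacities as $f\to\infty$}\label{tab:1}
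\begin{tabular}{|c|c|c|c|}
\hline
Files & Answers & Capacity & Positive when\\ \hline
Classical & Classical & $(n-t)/n$ \cite{SJ18} & $t<n$\\ \hline
Classical & Quantum & $\min\{1,2(n-t)/n\}$ (symmetric) \cite{SH20} & $t<n$\\ \hline
Quantum & Quantum & $C^*(n,t)$ [this paper] & $t<n/2$\\ \hline
\end{tabular}
\end{table}

The result has three consequences. First, an unknown quantum state can be retrieved privately at a download cost that does not grow with the number of files. Second, this is possible exactly when fewer than half of the servers collude. Otherwise no protocol has a better rate than the trivial one, and in particular a second server does not help at all. Third, $C^*<1/2$ for all $n$ and $t\ge1$. For classical files the price of privacy vanishes as servers are added. For a large library of quantum files, hiding the index even from single servers more than doubles the download.

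We also consider one-qubit files and count the upload. Sublinear total communication is again possible exactly when $t<n/2$. For three servers and $t=1$ we give a reduction to classical linear two-server PIR. With the recent protocol of Ball, Podolskii, and Prior \cite{BPP}, it yields communication $2^{O((\log\log f)^2)}$.

\subsection{Outline of protocol construction and converse}

The protocol of \cite{SH20} writes a classical file into the syndrome of a stabilizer code and leaves the logical system completely mixed. We place the files in the logical system. A logical Weyl operator has many representatives, which differ by stabilizer elements. The user draws random representatives of the logical $\sX$ and $\sZ$ operators of the target file and tells each server its local part. The server does not apply these operators. It separates the small subsystem on which they act and sends that subsystem. The user then holds every logical operator of the target file, and therefore the file.

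For the storage we use quantum polynomial codes \cite{AB,CGL}. The queries are Shamir shares \cite{Shamir}, arranged so that one local operator serves several logical qudits. For each of the two types of operators, this arrangement is the cross subspace alignment of \cite{JSJ}. When $n$ is even, the two types cannot be balanced within one codeword. We then use two codes with opposite imbalance and let an $\sX$ operator of one share a transmitted qudit with a $\sZ$ operator of the other. The commutation relation needed for this is supplied by auxiliary entangled states of the type shared in \cite{SH20}. The use of entanglement to adjust commutation relations goes back to entanglement-assisted codes \cite{BDH}.

For the converse, we track the conditional entropy of one answer as the entire storage of more and more other servers is revealed. If $s$ servers miss part of the target file, this entropy must drop after step $s$, and a late drop is less useful than an early one. By no-cloning, $s$ servers and the other $n-s$ servers cannot both hold the file. These facts give a linear program whose value yields $C^*$. Privacy enters through an averaging of the chain rule over the files, a device familiar from random access codes \cite{Nayak} and classical PIR converses \cite{SJ17,JSJ}.

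\subsection{Organization of paper}

Section~\ref{sec:fund} lists the entropy inequalities that we need. Section~\ref{sec:model} gives the model and the theorems. Section~\ref{sec:prelim} prepares the tools for the protocol of Section~\ref{sec:protocol}. Section~\ref{sec:converse} proves the converse, and Section~\ref{sec:conclusion} states what remains open. One-qubit files are treated in the Appendix.

\subsubsection*{Terms and notations}
We write $[n]=\{1,\ldots,n\}$ and $[0]=\emptyset$. For systems $A_1,A_2,\ldots$ and a set $X$, the composite of the $A_i$ with $i\in X$ is $A_X$. Logarithms have base $2$, and $h_2$ is the binary entropy. Identity factors in tensor products are often omitted.

\section{Fundamentals of Quantum Information Theory}\label{sec:fund}

All systems are finite-dimensional, and a channel is a trace-preserving completely positive map. We write $H(A|B)$ for the conditional von Neumann entropy and $I(A;B|C)=H(A|C)-H(A|BC)$. Besides the chain rule, we use the following standard facts \cite{NC}.
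\begin{itemize}
\item[(E1)] $H(A|B)$ does not decrease when a channel is applied to $B$. In particular, $H(A|BC)\le H(A|B)$.
\item[(E2)] $|H(A|B)|\le\log\dim A$, and hence $0\le I(A;B|C)\le 2\log\dim A$.
\item[(E3)] $I(R;A)+I(R;B)\le 2H(R)$ for every state on $RAB$. This is weak monotonicity, the form in which we use no-cloning.
\item[(E4)] Let $\dim R=\dim M=m$, let $|\Phi\rangle$ be maximally entangled on $RM$, and let $\rho$ be a state with $\rho_R=I/m$. If $F=\langle\Phi|\rho|\Phi\rangle$, then $I(R;M)\ge 2F\log m-h_2(F)$.
\end{itemize}
For (E4), measure $\{|\Phi\rangle\langle\Phi|,\,I-|\Phi\rangle\langle\Phi|\}$ on $\rho$ and on $\rho_R\otimes\rho_M$. The first outcome has probabilities $F$ and $1/m^2$, and the relative entropy cannot increase under the measurement.

\section{Model and Main Result}\label{sec:model}

\subsection{Formal definition of a protocol for quantum files}

The files are quantum systems $M_1,\ldots,M_f$, each of dimension $m$. Their joint state is unknown and may be entangled with outside systems. A protocol consists of four parts.
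\begin{enumerate}
\item A \emph{storage encoder} is a channel from $M_{[f]}$ to systems $S_1,\ldots,S_n$ of arbitrary dimensions. Server $i$ holds $S_i$. Any entanglement or randomness shared by the servers is part of these systems.
\item To retrieve file $k$, the user draws \emph{queries} $Q=(Q_1,\ldots,Q_n)$ from a distribution $P_k$ on a finite set $\mathcal{Q}_1\times\cdots\times\mathcal{Q}_n$, independently of the storage, and sends $Q_i$ to server $i$.
\item Server $i$ applies a channel from $S_i$ to an \emph{answer} system $A_i$ of fixed dimension $d_i$, and sends $A_i$ to the user. The channel depends only on $i$ and $Q_i$.
\item The user applies a \emph{decoder}, a channel depending on $(k,Q)$ from $A_{[n]}$ to an $m$-dimensional system $\hat M$.
\end{enumerate}
The file size is $L:=\log m$, the upload is $\sum_i\log|\mathcal{Q}_i|$, and the download is $D:=\sum_i\log d_i$. The rate is $L/D$.

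\subsection{Security measures}

Let each $M_\ell$ be in the maximally entangled state $|\Phi\rangle$ with a reference system $R_\ell$. Let $\rho^{k,\bq}$ be the final state on $R_k\hat M$ when the target is $k$ and $Q=\bq$. The \emph{error} and the \emph{user $t$-secrecy} are
\begin{align*}
\varepsilon&:=\max_k\ \E_{Q\sim P_k}\big[1-\langle\Phi|\rho^{k,Q}|\Phi\rangle\big],\\
\gamma&:=\max_{k,k'}\ \max_{|T|\le t}\ \tfrac12\big\|P_k^T-P_{k'}^T\big\|_1,
\end{align*}
where $P_k^T$ is the distribution of $Q_T$ under $P_k$. Testing only one input state makes the converse stronger. Our protocols return the target file exactly for every input, together with all its entanglement.

A protocol has \emph{perfect server secrecy} if, whenever $P_k(\bq)>0$, the channel from $M_{[f]}$ to $A_{[n]}$ determined by $\bq$ can be implemented by first discarding all files except $M_k$. As in \cite{SH20}, this notion concerns a user who follows the protocol.

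\subsection{Capacity}

The capacity $C(n,t,f)$ is the supremum of $\liminf L/D$ over sequences of protocols with $m\to\infty$, $\varepsilon\to0$, and $\gamma\to0$. The definition places no constraint on the upload, the storage size, or the server secrecy. Storing all files on one server and downloading them shows that $C(n,t,f)\ge1/f$.

\subsection{Main result}

\begin{theo}\label{theo:main}
For $1\le t<n$ and $f\ge2$,
\begin{align}
\max\Big\{C^*(n,t),\frac1f\Big\}\le C(n,t,f)\le C^*(n,t)+\frac1f .
\label{eq:main}
\end{align}
In particular, $\lim_{f\to\infty}C(n,t,f)=C^*(n,t)$, and $C(n,t,f)=1/f$ for $t\ge n/2$. For $t<n/2$ and every $f$, the rate $C^*(n,t)$ is attained for arbitrarily large files with $\varepsilon=\gamma=0$, perfect server secrecy, and an upload independent of the file size.
\end{theo}

For $t<n/2$, we use throughout the integers
\begin{align}
a:=\Big\lceil\frac{n-2t}{2}\Big\rceil,\qquad
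b:=\Big\lfloor\frac{n-2t}{2}\Big\rfloor+1,\qquad
w:=a+b=n-2t+1 .
\label{eq:ab}
\end{align}
Both nonzero cases of \eqref{eq:Cstar} then read $C^*=2ab/(nw)$.

\begin{remark}
For odd $n>2t$, we have $C^*=(n-x-t)/n$ with $x=(n-1)/2$. This is the classical asymptotic capacity when the files must be hidden from every minority of the servers \cite{JSJ}. Our model asks for no secrecy of the storage, yet no-cloning imposes the same cost, however small $t\ge 1$ is.
\end{remark}

The second theorem concerns the total communication, upload plus download, for short files. It does not claim server secrecy.

\begin{theo}\label{theo:short}
Fix $n$ and $t$, and consider protocols for $f$ one-qubit files with $\varepsilon=\gamma=0$.
\begin{enumerate}
\item If $t\ge n/2$, the download is at least $f$.
\item If $t<n/2$, total communication $O(\sqrt f)$ is achievable.
\item If $n=3$ and $t=1$, total communication $2^{O((\log\log f)^2)}$ is achievable.
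\end{enumerate}
\end{theo}

\section{Preliminaries for Protocol Construction}\label{sec:prelim}

\subsection{Weyl operators and subsystems}

Let $\F$ be a field of order $q$ and characteristic $p$, let $\tr:\F\to\F_p$ be the trace, and let $\omega=e^{2\pi\sqrt{-1}/p}$. A qudit is a space $\cH$ with an orthonormal basis indexed by $\F$. For $x,y,z\in\F^N$, put
\[
\sX(x)|y\rangle=|y+x\rangle,\qquad \sZ(z)|y\rangle=\omega^{\tr(z\cdot y)}|y\rangle .
\]
Then $\sZ(z)\sX(x)=\omega^{\tr(z\cdot x)}\sX(x)\sZ(z)$. The Weyl operators $\sX(x)\sZ(z)$ form an orthogonal basis of the operators on $\cH^{\otimes N}$.

The first lemma describes what a server does.

\begin{lemm}\label{lemm:extract}
Let $U,V\subset\F^N$ be subspaces, and let $r$ be the rank of the pairing $(z,x)\mapsto z\cdot x$ on $V\times U$. There is a unitary that splits $\cH^{\otimes N}$ into a system $A$ of $\dim U+\dim V-r$ qudits and a remainder, such that every $\sX(x)\sZ(z)$ with $x\in U$ and $z\in V$ acts on $A$ only. If $\dim U=\dim V=r$, these operators span all operators on $A$.
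\end{lemm}

\begin{IEEEproof}
Let $Y'$ be a complement of $U\cap V^\perp$ in $V^\perp$. Then $U\cap Y'=0$, so $Y'$ has a complement $Y$ in $\F^N$ that contains $U$. Since $\dim(U\cap V^\perp)=\dim U-r$, we have $\dim Y=\dim U+\dim V-r$. Take the unitary $|y+y'\rangle\mapsto|y\rangle|y'\rangle$ for $y\in Y$ and $y'\in Y'$, and let $A$ be the first factor. For $x\in U$, the operator $\sX(x)$ shifts only $y$. For $z\in V$, we have $z\cdot(y+y')=z\cdot y$. In the last case of the lemma, we obtain $q^{2r}$ linearly independent operators on $r$ qudits.
\end{IEEEproof}

The second lemma describes what the user does. It is the standard fact that access to the logical operators gives access to the encoded system.

\begin{lemm}\label{lemm:decode}
Let $M=\cH^{\otimes N}$, and let $\Gamma:M\otimes M'\to A\otimes E$ be an isometry. Let $\hat\sX$ and $\hat\sZ$ be unitary representations of the additive group $\F^N$ on $A$ such that each $\hat\sX(x)$ commutes with each $\hat\sZ(z)$ up to a scalar. Suppose that
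\begin{align}
\hat\sX(x)\Gamma=\Gamma\sX(x),\qquad \hat\sZ(z)\Gamma=\Gamma\sZ(z)\qquad(x,z\in\F^N),
\label{eq:intertwine}
\end{align}
where $\sX(x)$ and $\sZ(z)$ act on $M$. Then there are a unitary $\Theta:A\to M\otimes G$ and an isometry $\Gamma':M'\to G\otimes E$ with $\Theta\Gamma=I_M\otimes\Gamma'$.
\end{lemm}

\begin{IEEEproof}
By \eqref{eq:intertwine}, the commutation scalar of $\hat\sX(x)$ and $\hat\sZ(z)$ equals that of $\sX(x)$ and $\sZ(z)$. Hence $\sX(x)\sZ(z)\mapsto\hat\sX(x)\hat\sZ(z)$ extends to a unital $*$-representation of the full matrix algebra of $M$ on $A$. Every such representation is unitarily equivalent to $O\mapsto O\otimes I_G$. Let $\Theta$ implement this equivalence. Then $\Theta\Gamma$ intertwines every operator on $M$ with itself, so it has the stated form.
\end{IEEEproof}

\subsection{Polynomial codes}

Fix distinct points $\alpha_1,\ldots,\alpha_n\in\F$. For a polynomial $g$, write $g(\alpha)=(g(\alpha_1),\ldots,g(\alpha_n))$. For a further point $\beta$, define
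\[
v_i:=\prod_{i'\ne i}(\alpha_i-\alpha_{i'})^{-1},\qquad
u_i(\beta):=v_i\prod_{i'\ne i}(\beta-\alpha_{i'}).
\]
Lagrange interpolation gives
\begin{align}
\sum_i u_i(\beta)g(\alpha_i)=g(\beta)\quad(\deg g\le n-1),\qquad
\sum_i v_i\,g(\alpha_i)=0\quad(\deg g\le n-2).
\label{eq:lagrange}
\end{align}
For $0\le e\le n-1$, the polynomial code \cite{AB,CGL} is the isometry from one qudit to $n$ qudits given by
\[
\mathsf{E}_{e,\beta}|\mu\rangle:=q^{-e/2}\sum_{\deg g\le e,\ g(\beta)=\mu}|g(\alpha)\rangle .
\]

\begin{lemm}\label{lemm:code}
If $\deg g\le e$ and $\deg h\le n-1-e$, then
\[
\sX(g(\alpha))\,\mathsf{E}_{e,\beta}=\mathsf{E}_{e,\beta}\,\sX(g(\beta)),\qquad
\sZ\big((u_i(\beta)h(\alpha_i))_i\big)\,\mathsf{E}_{e,\beta}=\mathsf{E}_{e,\beta}\,\sZ(h(\beta)).
\]
\end{lemm}

\begin{IEEEproof}
The first operator replaces each polynomial $g'$ in the sum by $g'+g$. For the second, $\deg(hg')\le n-1$, so \eqref{eq:lagrange} shows that every term acquires the phase $\omega^{\tr(h(\beta)\mu)}$.
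\end{IEEEproof}

\subsection{Auxiliary entangled states}

For positive integers $\rho,\kappa$ with $\rho+\kappa\le n$, let
\[
\mathcal{S}_{\rho,\kappa}:=\big\{\sX(g(\alpha))\,\sZ\big((v_ih(\alpha_i))_i\big)\ \big|\ \deg g<\rho,\ \deg h<\kappa\big\}.
\]
By the second identity in \eqref{eq:lagrange}, all the $\sX$ and $\sZ$ factors here commute, so $\mathcal{S}_{\rho,\kappa}$ is an abelian group. The operator
\[
\sigma_{\rho,\kappa}:=q^{-n}\sum_{W\in\mathcal{S}_{\rho,\kappa}}W
\]
is the completely mixed state on the subspace fixed by this group. We use two of its properties.
\begin{itemize}
\item[(A1)] Every element of $\mathcal{S}_{\rho,\kappa}$ fixes every purification of $\sigma_{\rho,\kappa}$.
\item[(A2)] $\Tr[\sigma_{\rho,\kappa}\sX(x)\sZ(z)]=0$ if $\sX(x)\sZ(z)\notin\mathcal{S}_{\rho,\kappa}$, by the orthogonality of Weyl operators.
\end{itemize}

\section{Construction of Protocol for Quantum Files}\label{sec:protocol}

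In this section $1\le t<n/2$, and $a,b,w$ are given by \eqref{eq:ab}.

\subsection{Construction of protocol}

In a $w\times w$ grid, place an $a\times b$ rectangle and a $b\times a$ rectangle along the diagonal, so that they share no row or column. Let $\mathcal{C}$ be the set of their $2ab$ cells. Let $\rho_j$ and $\kappa_j$ be the numbers of cells of $\mathcal{C}$ in row $j$ and in column $j$. If a cell $c\in\mathcal{C}$ lies in row $j$ and column $j'$, then $\rho_j+\kappa_{j'}=w$. Since $n=2t+w-1$, the number $e_c:=t+\rho_j-1$ satisfies
\begin{align}
e_c=t+\rho_j-1,\qquad n-1-e_c=t+\kappa_{j'}-1 .
\label{eq:degrees}
\end{align}
For every $j\in[w]$ we also have $\rho_j+\kappa_j\le2b\le n-2t+2\le n$.

Let $\F_0$ be a finite field containing $n+2ab$ distinct points $\alpha_i$ ($i\in[n]$) and $\beta_c$ ($c\in\mathcal{C}$). Let $\F=\F_0(\lambda)$ be an extension of any degree greater than $w$. The qudits are defined over $\F$, and the queries over $\F_0$.

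\begin{prot}\label{prot:1}
Each file consists of $2ab$ qudits, one for each cell of $\mathcal{C}$.
\begin{enumerate}
\item \textbf{[Storage]} Qudit $c$ of file $\ell$ is encoded by $\mathsf{E}_{e_c,\beta_c}$. In addition, for each $j\in[w]$, an auxiliary block is prepared in the state $\sigma_{\rho_j,\kappa_j}$. Server $i$ receives the $i$-th qudit of every block. Its qudits are thus labeled by the pairs $(\ell,c)$ and by $j\in[w]$. We denote the corresponding unit vectors by $\be_{\ell,c}$ and $\be_j$.

\item \textbf{[Query]} Let $k$ be the target index. For each $(\ell,c)$, the user draws two polynomials $\xi_{\ell,c}$ and $\zeta_{\ell,c}$ over $\F_0$ of degree at most $t$. All are drawn independently and uniformly, subject to
\[
\xi_{\ell,c}(\beta_c)=\zeta_{\ell,c}(\beta_c)=
\begin{cases}1&\text{if }\ell=k,\\0&\text{otherwise}.\end{cases}
\]
The query $Q_i$ lists the values of these polynomials at $\alpha_i$.

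\item \textbf{[Download]} For $j\in[w]$, server $i$ forms the vectors
\begin{align*}
x_{i,j}&:=\be_j+\sum_{\ell=1}^f\ \sum_{c\text{ in row }j}\xi_{\ell,c}(\alpha_i)\,\be_{\ell,c},\\
z_{i,j}&:=\lambda v_i\,\be_j+\sum_{\ell=1}^f\ \sum_{c\text{ in column }j}u_i(\beta_c)\,\zeta_{\ell,c}(\alpha_i)\,\be_{\ell,c}.
\end{align*}
It applies the unitary of Lemma~\ref{lemm:extract} for $U=\mathrm{span}\{x_{i,j}\}_j$ and $V=\mathrm{span}\{z_{i,j}\}_j$, and sends the resulting system $A_i$.

\item \textbf{[Recovery]} The user applies the unitary $\Theta$ of Lemma~\ref{lemm:decode} for the operators \eqref{eq:hat} below, and outputs the factor $M$.
\end{enumerate}
\end{prot}

\subsection{Analysis of Protocol~\ref{prot:1}}

\subsubsection{Costs and rate}
The $w\times w$ matrix $(z_{i,j}\cdot x_{i,j'})_{j,j'}$ has the form $\lambda v_iI+B_i$, where $v_i\in\F_0\setminus\{0\}$ and $B_i$ has entries in $\F_0$. Its determinant is the value at $\lambda$ of a polynomial over $\F_0$ of degree exactly $w$. Since $\lambda$ has degree greater than $w$, the determinant is nonzero for every query. Thus $\dim U=\dim V=r=w$ in Lemma~\ref{lemm:extract}, and each answer consists of $w$ qudits. The rate is
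\[
\frac{2ab\log q}{nw\log q}=C^*(n,t).
\]
The upload is $4abnf\log|\F_0|$. Enlarging $\F$ makes the files arbitrarily large and leaves the upload unchanged.

\subsubsection{Error}
Fix $k$ and the queries, and purify the auxiliary blocks. The storage encoder followed by the servers' unitaries is then an isometry $\Gamma$ from $M_k\otimes M_{[f]\setminus\{k\}}$ to $A_{[n]}\otimes E$. Here $E$ consists of what the servers keep and the purifying systems.

Let $x,z\in\F^{\mathcal{C}}$. For each $j$, let $g_j$ be the unique polynomial over $\F$ with $\deg g_j<\rho_j$ and $g_j(\beta_c)=x_c$ for all $c$ in row $j$. Let $h_j$ be the unique polynomial with $\deg h_j<\kappa_j$ and $h_j(\beta_c)=z_c$ for all $c$ in column $j$. On the storage, define
\begin{align}
\hat\sX(x):=\bigotimes_{i=1}^n\sX\Big(\sum_jg_j(\alpha_i)\,x_{i,j}\Big),\qquad
\hat\sZ(z):=\bigotimes_{i=1}^n\sZ\Big(\sum_jh_j(\alpha_i)\,z_{i,j}\Big).
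\label{eq:hat}
\end{align}
After the servers' unitaries these operators act on $A_{[n]}$ only, and we regard them as operators on $A_{[n]}$. They are representations of $\F^{\mathcal{C}}$ because interpolation is linear. They commute up to scalars because they are Weyl operators.

We check \eqref{eq:intertwine} block by block. Let $c$ lie in row $j$ and column $j'$. On block $(\ell,c)$, the operator $\hat\sX(x)$ is $\sX((g_j\xi_{\ell,c})(\alpha))$, and $\deg(g_j\xi_{\ell,c})\le e_c$ by \eqref{eq:degrees}. By Lemma~\ref{lemm:code}, it acts on the encoded qudit as $\sX(x_c)$ if $\ell=k$, and as the identity otherwise. On the same block, $\hat\sZ(z)$ is
\[
\sZ\big((u_i(\beta_c)\,(h_{j'}\zeta_{\ell,c})(\alpha_i))_i\big),
\]
and $\deg(h_{j'}\zeta_{\ell,c})\le n-1-e_c$. It therefore acts as $\sZ(z_c)$ if $\ell=k$, and as the identity otherwise. On auxiliary block $j$, the two operators are $\sX(g_j(\alpha))$ and $\sZ((v_i\lambda h_j(\alpha_i))_i)$. Both belong to $\mathcal{S}_{\rho_j,\kappa_j}$, so they act trivially by (A1).

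Lemma~\ref{lemm:decode} now gives $\Theta\Gamma=I_{M_k}\otimes\Gamma'$. The user obtains file $k$ exactly, whatever the joint state of the files and of any outside system.

\subsubsection{Server secrecy}
By the last statement of Lemma~\ref{lemm:extract}, the operators on $A_{[n]}$ are spanned by
\[
W(y,y'):=\bigotimes_{i=1}^n\sX\Big(\sum_jy_{i,j}\,x_{i,j}\Big)\sZ\Big(\sum_jy'_{i,j}\,z_{i,j}\Big),\qquad y,y'\in\F^{n\times w}.
\]
On the storage, $W(y,y')$ is a tensor product over the blocks. Its factor on auxiliary block $j$ is $\sX((y_{i,j})_i)\,\sZ((\lambda v_iy'_{i,j})_i)$. By (A2), the adjoint of the storage encoder maps $W(y,y')$ to zero unless, for all $i$ and $j$, we have $y_{i,j}=g_j(\alpha_i)$ and $y'_{i,j}=h_j(\alpha_i)$ for polynomials with $\deg g_j<\rho_j$ and $\deg h_j<\kappa_j$. In that case $W(y,y')=\hat\sX(x)\hat\sZ(z)$ for some $x,z$, and its image is $\sX(x)\sZ(z)$ on $M_k$.

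Hence the adjoint of the channel from $M_{[f]}$ to $A_{[n]}$ maps every operator to an operator on $M_k$ alone. This is perfect server secrecy.

\subsubsection{User secrecy}
A polynomial of degree at most $t$ is freely specified by its values at $\beta_c$ and at any $t$ of the points $\alpha_i$. For $|T|\le t$, the tuple $Q_T$ is therefore uniformly distributed for every $k$, and $\gamma=0$. This proves the achievability statements of Theorem~\ref{theo:main}.

\begin{remark}
The retrieval is reversible. The user may exchange the output for a new state, apply $\Theta^{-1}$, and return the answer systems. When the servers invert their unitaries, the identity $\Theta\Gamma=I_{M_k}\otimes\Gamma'$ shows that they hold the encoding of the updated library. The other files and the auxiliary states are intact.
\end{remark}

\section{Converse Bound}\label{sec:converse}

The upper bound in \eqref{eq:main} follows from the next lemma by letting $\varepsilon,\gamma\to0$.

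\begin{lemm}\label{lemm:converse}
Let $1\le t<n$. Every protocol with $\varepsilon\le1/2$ satisfies
\[
(1-2\varepsilon)L-h_2(\varepsilon)\le\Big(C^*(n,t)+\frac1f+\gamma\Big)D .
\]
\end{lemm}

\subsection{A consequence of user secrecy}

Let the files be maximally entangled with $R_1,\ldots,R_f$. For disjoint sets $X,Y\subset[n]$ and a query value $\bq$, consider the state on $R_{[f]}S_XA_Y$ obtained when only the servers in $Y$ apply their channels. It depends only on $\bq_Y$. Every entropy below is evaluated in a state of this kind. No single entropy involves both $S_i$ and $A_i$.

Let $K$ be uniform on $[f]$, and let $Q\sim P_K$. By an independent fair coin, let $(J,J')$ be either
\[
(\{1,\ldots,K-1\},\{K+1,\ldots,f\})
\]
or the same pair in the opposite order. Entropies are computed for fixed values of these random variables, and $\E$ denotes their average. Put $\eta:=1/f+\gamma$.

\begin{lemm}\label{lemm:privacy}
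If $X$, $Y$, and $\{i\}$ are disjoint and $|Y|\le t-1$, then
\[
\E\,I(R_K;A_i\,|\,S_XA_YR_J)\le2\eta\log d_i .
\]
\end{lemm}

\begin{IEEEproof}
Let $T=Y\cup\{i\}$. The conditional mutual information depends on $Q$ only through $Q_T$, and it lies in $[0,2\log d_i]$ by (E2). Drawing $Q_T$ from $P_1^T$ instead of $P_K^T$ therefore changes its average by at most $2\gamma\log d_i$. After this change, $Q_T$ is independent of $(K,J)$. For each fixed $\bq_T$, the chain rule gives
\[
\sum_{k=1}^fI(R_k;A_i\,|\,S_XA_YR_{[k-1]})=I(R_{[f]};A_i\,|\,S_XA_Y)\le2\log d_i .
\]
The same holds with the files in reverse order. Dividing by $f$ completes the proof.
\end{IEEEproof}

The set $X$ in this lemma may have any size, since the stored systems do not depend on the queries.

\subsection{Proof of Lemma~\ref{lemm:converse}}

Order the servers uniformly at random, independently of everything else, and name each server by its position in this order. From now on, $\E$ includes the average over the order. In particular, $\E\log d_i=\delta:=D/n$ for each position $i$.

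\medskip
\noindent\textbf{Step 1 (correctness and no-cloning).}
Put $I_0:=2(1-\varepsilon)L-h_2(\varepsilon)$. The references are mutually independent, so $I(R_K;\,\cdot\,|R_J)=I(R_K;\,\cdot\,R_J)$. For $0\le s\le n$, the output $\hat M$ is obtained from $S_{[s]}A_{[n]\setminus[s]}$ by a channel. Thus (E1), (E4), and the concavity of $h_2$ give
\begin{align}
\E\,I(R_K;S_{[s]}A_{[n]\setminus[s]}\,|\,R_J)\ge I_0 .
\label{eq:correct}
\end{align}

Define $p_s:=\E\,I(R_K;S_{[s]}\,|\,R_J)$. By (E3),
\[
I(R_K;S_{[s]}R_J)+I(R_K;S_{[n]\setminus[s]}R_{J'})\le2L .
\]
The pairs $(K,J)$ and $(K,J')$ have the same distribution, and the last $n-s$ servers form a uniformly random set of that size. Averaging gives
\begin{align}
p_s+p_{n-s}\le2L .
\label{eq:noclone}
\end{align}

\medskip
\noindent\textbf{Step 2 (the entropy profile of one answer).}
Let $B:=\{n-t+2,\ldots,n\}$ be the last $t-1$ servers; this set is empty if $t=1$. For $0\le s\le n-t$, define
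\[
Z_s:=S_{[s]}A_BR_J,\qquad H_s:=\E\,H(A_{s+1}\,|\,Z_s).
\]
Since the order is uniform,
\begin{align}
\E\,H(A_i\,|\,Z_s)=H_s\qquad(s+1\le i\le n-t+1).
\label{eq:sym}
\end{align}
For $s<n-t$, (E1) and \eqref{eq:sym} give $H_{s+1}\le\E\,H(A_{s+2}|Z_s)=H_s$. By (E2), $|H_s|\le\delta$. Hence the drops
\[
c_j:=H_{n-t-j}-H_{n-t-j+1}\qquad(1\le j\le n-t)
\]
satisfy
\begin{align}
c_j\ge0,\qquad\sum_{j=1}^{n-t}c_j=H_0-H_{n-t}\le2\delta .
\label{eq:budget}
\end{align}
Put $G(r):=\sum_{j=1}^rj\,c_j$ for $1\le r\le n-t$, and $G(r):=0$ for $r\le0$. Writing each difference as a sum of drops, we obtain
\begin{align}
\sum_{j=s}^{n-t}(H_s-H_j)=G(n-t-s)\qquad(0\le s\le n-t).
\label{eq:G}
\end{align}

\medskip
\noindent\textbf{Step 3 (missing information forces a drop).}
We show that, for $0\le s\le n$,
\begin{align}
I_0\le p_s+G(n-t-s)+2(n-s)\eta\delta .
\label{eq:key}
\end{align}
If $s>n-t$, fewer than $t$ answers occur in \eqref{eq:correct}. We expand by the chain rule and apply Lemma~\ref{lemm:privacy} to each answer, which gives \eqref{eq:key}.

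Now let $s\le n-t$, and put $Y:=\{s+1,\ldots,n-t+1\}$. By \eqref{eq:correct} and the chain rule,
\begin{align}
I_0\le p_s+\E\,I(R_K;A_B\,|\,S_{[s]}R_J)+\E\,H(A_Y|Z_s)-\E\,H(A_Y|Z_sR_K).
\label{eq:split}
\end{align}
The second term is at most $2(t-1)\eta\delta$, by the chain rule and Lemma~\ref{lemm:privacy}. The third term is at most $(n-t-s+1)H_s$, by (E1) and \eqref{eq:sym}. For the last term,
\begin{align*}
H(A_Y|Z_sR_K)
&=\sum_{j=s}^{n-t}H(A_{j+1}\,|\,A_{[j]\setminus[s]}Z_sR_K)\\
&\ge\sum_{j=s}^{n-t}H(A_{j+1}\,|\,Z_jR_K)\\
&=\sum_{j=s}^{n-t}\big[H(A_{j+1}|Z_j)-I(R_K;A_{j+1}|Z_j)\big].
\end{align*}
The inequality is (E1), because $A_{[j]\setminus[s]}$ is produced from $S_{[j]\setminus[s]}$ by a channel. The system $Z_j$ contains exactly $t-1$ answers, so Lemma~\ref{lemm:privacy} applies to each mutual information in the last line. Thus
\[
\E\,H(A_Y|Z_sR_K)\ge\sum_{j=s}^{n-t}H_j-2(n-t-s+1)\eta\delta .
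\]
Substituting the three estimates into \eqref{eq:split} and using \eqref{eq:G} proves \eqref{eq:key}.

\medskip
\noindent\textbf{Step 4 (the linear program).}
Put
\[
\Lambda:=I_0-L-\eta D=(1-2\varepsilon)L-h_2(\varepsilon)-\eta D .
\]
It remains to prove $\Lambda\le C^*D$. Adding \eqref{eq:key} for $s$ and for $n-s$ and using \eqref{eq:noclone}, we obtain
\begin{align}
G(n-t-s)+G(s-t)\ge2\Lambda\qquad(0\le s\le n).
\label{eq:pair}
\end{align}
If $t\ge n/2$, the left side vanishes for $s=t$. Then $\Lambda\le0$, as required.

Let $t<n/2$ and $\nu:=n-2t$. By \eqref{eq:pair}, $G(r)+G(\nu-r)\ge2\Lambda$ for $0\le r\le\nu$. In particular $G(\nu)\ge2\Lambda$. Put $\theta_r:=1/r-1/(r+1)$, which is positive and decreasing in $r$. Since $c_j=(G(j)-G(j-1))/j$ and $G\ge0$, summation by parts gives
\begin{align*}
\sum_{j=1}^{\nu}c_j
&=\frac{G(\nu)}{\nu}+\sum_{r=1}^{\nu-1}\theta_rG(r)\\
&\ge\frac{G(\nu)}{\nu}+\sum_{r=1}^{\nu-1}\theta_{\max\{r,\nu-r\}}\,\frac{G(r)+G(\nu-r)}{2}\\
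&\ge\Lambda\Big(\frac2\nu+\sum_{r=1}^{\nu-1}\theta_{\max\{r,\nu-r\}}\Big).
\end{align*}
The integer $a$ is the smallest one with $a\ge\nu/2$, and $b$ is the smallest one with $b>\nu/2$. Both are at most $\nu$. Separating the terms with $r\ge\nu/2$ from the others, we find
\[
\sum_{r=1}^{\nu-1}\theta_{\max\{r,\nu-r\}}
=\sum_{r=a}^{\nu-1}\theta_r+\sum_{r=b}^{\nu-1}\theta_r
=\frac1a+\frac1b-\frac2\nu .
\]
With \eqref{eq:budget}, this yields $\Lambda(1/a+1/b)\le2D/n$. Therefore $\Lambda\le 2abD/(nw)=C^*D$. This completes the proofs of Lemma~\ref{lemm:converse} and Theorem~\ref{theo:main}. \hfill$\square$

\begin{remark}[Quantum queries]
Perfectly private quantum queries do not raise the one-round asymptotic capacity. Suppose that the user prepares a pure state on $Q_{[n]}U$ depending on $k$, sends $Q_i$ to server $i$, and keeps $U$ for decoding. Suppose also that the reduced state on $Q_T$ does not depend on $k$ when $|T|\le t$.

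In \eqref{eq:correct} and in Steps 2 and 3, replace each $S_X$ by $S_XQ_X$ and adjoin $U$ to $S_{[s]}Q_{[s]}$. The numbers $p_s$ do not change, because the query state is in a product with the storage and the references. Only Lemma~\ref{lemm:privacy} needs a new argument. With $T=Y\cup\{i\}$,
\[
I(R_K;A_i\,|\,S_XQ_XUA_YR_J)\le I(R_K;A_TQ_{[n]\setminus T}U\,|\,S_XR_J)=I(R_K;A_T\,|\,S_XQ_{[n]\setminus T}UR_J).
\]
The query states for different targets purify the same state on $Q_T$, so they differ by unitaries on $Q_{[n]\setminus T}U$. The last quantity can thus be evaluated for one fixed query state, and its average over $(K,J)$ is at most $2D/f$ by the chain rule. The proof then goes through with $\eta=n/f$, and the capacity is at most $C^*+n/f$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For one-round $t$-private retrieval of unknown quantum states from arbitrarily coded storage, the capacity tends to $C^*(n,t)$ as the number of files grows. When fewer than half of the servers collude, this rate is positive and is attained with zero error and perfect secrecy for the user and the servers. Otherwise, downloading all files is optimal for every $f$.

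Several questions remain. For $t<n/2$, we have located the capacity for finite $f$ only within $1/f$, and our converse is not a strong converse. We have not treated several rounds of interaction, or servers that return wrong answers. For one-qubit files with $t\ge2$, we do not know how far below $\sqrt f$ the communication can go.

\appendix[Proof of Theorem~\ref{theo:short}]

Statement 1) is Lemma~\ref{lemm:converse} with $L=1$ and $\varepsilon=\gamma=C^*=0$.

For 2), use Protocol~\ref{prot:1} with a fixed field $\F_0$ of characteristic two and an extension of degree $\lceil\sqrt f\rceil+w$. A file of that protocol holds between $\sqrt f$ and $O(\sqrt f)$ qubits. Pack the $f$ qubits into at most $\lceil\sqrt f\rceil$ such files, and retrieve the one that contains the target. Both the upload and the download are $O(\sqrt f)$.

For 3), we use the following classical result.

\begin{prop}[{\cite[Theorem 2 and Eq.~(1)]{BPP}}]\label{prop:BPP}
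For every $f$, there are an odd prime $p$ and a one-round two-server PIR protocol for $f$ records with perfect correctness, perfect privacy, and total communication $\tau=2^{O((\log\log f)^2)}$ bits. The answers are $\F_p$-linear functions of the database, and the user's output is an $\F_p$-linear function of the answers.
\end{prop}

Let $(y,y')$ be the two queries of this protocol for the target $k$. Each has a distribution independent of $k$. Let $U(y),U'(y')\subset\F_p^f$ be the spans of the linear forms that the two servers evaluate. Their dimensions are at most $\tau/\log p$. By correctness and linearity, the $k$-th unit vector satisfies $\be_k\in U(y)+U'(y')$.

The construction below uses only these properties. It adapts to Weyl operators the idea of simulating replicated PIR servers on parity-coded storage \cite{FVY}.

\emph{Storage.} Embed each qubit in a qudit over $\F_p$, and encode the $f$ qudits by
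\[
|\mu\rangle\mapsto p^{-f/2}\sum_{s\in\F_p^f}|s\rangle|s+\mu\rangle|s-\mu\rangle\qquad(\mu\in\F_p^f).
\]
Server $i$ holds the $i$-th register.

\emph{Query.} The user draws two independent query pairs $(y_1,y_1')$ and $(y_2,y_2')$ for $k$, and sends
\[
Q_1=(y_1',y_2'),\qquad Q_2=(y_1,y_2'),\qquad Q_3=(y_1',y_2).
\]
Each server sees one query from each of two independent pairs, so $\gamma=0$.

\emph{Download.} The three servers can compute, respectively,
\[
U_1:=U'(y_1')+U'(y_2'),\qquad U_2:=U(y_1)+U'(y_2'),\qquad U_3:=U'(y_1')+U(y_2).
\]
Server $i$ applies Lemma~\ref{lemm:extract} with $U=V=U_i$. It sends the resulting system, padded to $\lfloor4\tau/\log p\rfloor$ qudits. The total communication is $O(\tau)$.

\emph{Recovery.} Write $\be_k=u_1+u_1'=u_2+u_2'$ with $u_j\in U(y_j)$ and $u_j'\in U'(y_j')$, and put $r:=u_2'-u_1'$. Then
\[
r\in U_1,\qquad r+\be_k=u_1+u_2'\in U_2,\qquad r-\be_k=-u_1'-u_2\in U_3 .
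\]
Hence, for $x,z\in\F_p$, the operators
\begin{align*}
\hat\sX(x)&:=\sX(xr)\otimes\sX(x(r+\be_k))\otimes\sX(x(r-\be_k)),\\
\hat\sZ(z)&:=\sZ(-zr)\otimes\sZ\big(\tfrac z2(r+\be_k)\big)\otimes\sZ\big(\tfrac z2(r-\be_k)\big)
\end{align*}
act on the answers only. The first replaces $(s,\mu)$ by $(s+xr,\mu+x\be_k)$. The second multiplies the term $(s,\mu)$ by $\omega^{z\mu_k}$, because
\[
-r\cdot s+\tfrac12(r+\be_k)\cdot(s+\mu)+\tfrac12(r-\be_k)\cdot(s-\mu)=\mu_k .
\]
They therefore act as $\sX(x)$ and $\sZ(z)$ on the $k$-th encoded qudit. By Lemma~\ref{lemm:decode}, the user recovers that qudit, and hence the target qubit, exactly. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{CGKS} B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol.~45, no.~6, 1998.

\bibitem{SJ17} H.~Sun and S.~A.~Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, 2017.

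\bibitem{SJ18} H.~Sun and S.~A.~Jafar, ``The capacity of robust private information retrieval with colluding databases,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~4, 2018.

\bibitem{FGHK} R.~Freij-Hollanti, O.~W.~Gnilke, C.~Hollanti, and D.~A.~Karpuk, ``Private information retrieval from coded databases with colluding servers,'' \emph{SIAM J. Appl. Algebra Geom.}, vol.~1, 2017.

\bibitem{JSJ} Z.~Jia, H.~Sun, and S.~A.~Jafar, ``Cross subspace alignment and the asymptotic capacity of $X$-secure $T$-private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~9, 2019.

\bibitem{SH19} S.~Song and M.~Hayashi, ``Capacity of quantum private information retrieval with multiple servers,'' arXiv:1903.10209.

\bibitem{SH20} S.~Song and M.~Hayashi, ``Capacity of quantum private information retrieval with colluding servers,'' arXiv:2001.04436.

\bibitem{ASH} M.~Allaix, S.~Song, L.~Holzbaur, T.~Pllaha, M.~Hayashi, and C.~Hollanti, ``On the capacity of quantum private information retrieval from MDS-coded and colluding servers,'' arXiv:2106.14719.

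\bibitem{SHq} S.~Song and M.~Hayashi, ``Quantum private information retrieval for quantum messages,'' arXiv:2101.09041.

\bibitem{HS22} M.~Hayashi and S.~Song, ``Two-server oblivious transfer for quantum messages,'' arXiv:2211.03308.

\bibitem{BCGHS} M.~Ben-Or, C.~Cr\'epeau, D.~Gottesman, A.~Hassidim, and A.~Smith, ``Secure multiparty quantum computation with (only) a strict honest majority,'' in \emph{Proc. FOCS}, 2006.

\bibitem{OQRAM} S.~Xu, Y.~Tan, Y.~Ding, and J.~Szefer, ``OQRAM: Oblivious quantum random access memory for securing delegated quantum queries,'' arXiv:2607.27171.

\bibitem{BPP} M.~Ball, V.~Podolskii, and M.~Prior, ``Quasipolynomial-size private simultaneous messages, improved PIR and LDC,'' arXiv:2612.15483.

\bibitem{AB} D.~Aharonov and M.~Ben-Or, ``Fault-tolerant quantum computation with constant error,'' in \emph{Proc. STOC}, 1997.

\bibitem{CGL} R.~Cleve, D.~Gottesman, and H.-K.~Lo, ``How to share a quantum secret,'' \emph{Phys. Rev. Lett.}, vol.~83, p.~648, 1999.

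\bibitem{Shamir} A.~Shamir, ``How to share a secret,'' \emph{Commun. ACM}, vol.~22, no.~11, 1979.

\bibitem{BDH} T.~Brun, I.~Devetak, and M.-H.~Hsieh, ``Correcting quantum errors with entanglement,'' \emph{Science}, vol.~314, p.~436, 2006.

\bibitem{Nayak} A.~Nayak, ``Optimal lower bounds for quantum automata and random access codes,'' in \emph{Proc. FOCS}, 1999.

\bibitem{NC} M.~A.~Nielsen and I.~L.~Chuang, \emph{Quantum Computation and Quantum Information}. Cambridge University Press, 2000.

\bibitem{FVY} A.~Fazeli, A.~Vardy, and E.~Yaakobi, ``Codes for distributed PIR with low storage overhead,'' in \emph{Proc. IEEE ISIT}, 2015.

\end{thebibliography}

\end{document}
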